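\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Converse for the Extended Noisy Interference Regime
of the $3\times2$ X Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gherekhloo, Chaaban, and Sezgin found conditions under which TDMA combined
with treating interference as noise (TIN) attains the sum generalized
degrees-of-freedom (GDoF) of the $3\times2$ Gaussian X channel, when no link
is below the noise level. A short proof of their theorem is given here. The
converse consists of Fano's inequality and one elementary entropy inequality,
applied once per receiver. That inequality is proved with independent copies
of partial sums of the interference, and it holds for all channel
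coefficients, so no case analysis arises. Under the same conditions, the proof
shows that TDMA-TIN is within $\log_2 80<6.33$ bits of the sum-capacity.
\end{abstract}

\section{Introduction}

A receiver facing weak interference may simply regard it as part of the noise.
Although treating interference as noise (TIN) is easy to analyze as a scheme,
showing that nothing else does much better requires an upper bound that
accounts for every structure the interference might have.

Etkin, Tse, and Wang \cite{ETW} obtained such a bound for the 2-user
interference channel (IC), by revealing to each receiver a noisy version of
the interference that its own transmitter causes. This technique was carried
over to the $K$-user IC in \cite{GNAJ}, to the $2\times2$ X channel in
\cite{HCJ}, and to larger X channels in \cite{GSJ}. For the $3\times2$ X
channel, Gherekhloo, Chaaban, and Sezgin \cite{GCS} then proved that TIN with
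time division (TDMA-TIN) is optimal in generalized degrees-of-freedom (GDoF)
in a larger regime than that of \cite{GSJ}. They later treated the $M\times2$
X channel \cite{GCS17}.

The converse in \cite{GCS} uses a genie signal whose weights are chosen in
three different ways, depending on the channel. Its entropy does not in general
match that of the interference. The mismatch is controlled by a separate lemma,
which needs ordering conditions on the coefficients and several noise
degradation steps, and the resulting bound is then evaluated case by case. A
similar lemma appears in \cite[Lemma~8]{GCDS}. Joudeh and Clerckx
\cite[Lemma~6]{JC} bound such a mismatch for any number of inputs by a
term-by-term chain rule comparison, again for use with a genie whose weights
are tailored to the regime.\footnote{Our comparisons refer to the arguments in
\cite{GCS,GCDS,JC}. We have not consulted the full text of \cite{GCS17}.}

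In this paper, we reprove the theorem of \cite{GCS}, under the same
hypotheses, with side information that has no mismatch. Each input is revealed
separately, and its ``noise'' is an independent copy of the part of the
interference that precedes it, \emph{codewords included}. The unwanted
entropies then cancel exactly. This removes the choice of genie weights, the
comparison lemma, and the cases. Beyond Fano's inequality and the basic rules
for entropy, the converse uses only the fact that the Gaussian distribution
maximizes entropy at a given power \cite{CT}. It also proves the 7-bit gap
that is stated in \cite{GCS} without proof.

Several ingredients are borrowed. The messages on which we condition are those
used in \cite{GSJ,GCS}, and the chain rule comparison in \cite{JC} also runs
over partial sums. Using a conditionally independent copy of the interference
as side information is an idea of Telatar and Tse \cite{TT}. Introducing
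independent copies so that entropies cancel is standard in entropic sumset
theory \cite{Tao,KM}. Our contribution is to use copies of the partial sums as
the genie's noise.

Logarithms are to base 2. We write $C(x)=\log(1+x)$ and $x^+=\max\{x,0\}$.
Signals are vectors in $\mathbb{C}^n$, and the superscript $n$ is omitted.

\section{System Model}

There are three transmitters and two receivers. For $i\in\{1,2,3\}$ and
$j\in\{1,2\}$, transmitter $i$ (Tx$i$) holds a message $W_{ji}$ of rate
$R_{ji}$ for receiver $j$ (Rx$j$). The six messages are uniform and
independent, and the codeword $X_i$ is a function of $(W_{1i},W_{2i})$. We
absorb the transmit power $\rho>1$ into the fixed complex gains $g_{ji}$, so
that $\E\|X_i\|^2\le n$ and
\begin{align}
Y_j=g_{j1}X_1+g_{j2}X_2+g_{j3}X_3+Z_j .
\end{align}
The noises $Z_j\sim\mathcal{CN}(0,I_n)$ are independent of each other and of
the messages. The link strengths are
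\begin{align}
P_{ji}=|g_{ji}|^2=\rho^{\alpha_{ji}},\qquad \alpha_{ji}\ge0 .
\end{align}
Thus no link is below the noise level, as is also assumed in \cite{GCS}. The
phases are arbitrary.

The sum-capacity $C_\Sigma$ is the supremum of $R_\Sigma=\sum_{j,i}R_{ji}$
over achievable rate tuples. With $\boldsymbol{\alpha}=(\alpha_{ji})$ held
fixed, the GDoF is
\begin{align}
d_\Sigma(\boldsymbol{\alpha})=\lim_{\rho\to\infty}\frac{C_\Sigma}{\log\rho}.
\end{align}

\section{TDMA-TIN}

The scheme of \cite{GCS} shares time among the six 2-user IC's contained in
the X channel. In each of them, both transmitters use Gaussian codebooks at
full power and both receivers use TIN. The sum-rate is linear in the time
fractions, so it is best to use a single IC throughout. The standard rate
formula for TIN gives the following.

\begin{Prop}[\cite{GCS}]\label{prop}
TDMA-TIN achieves the sum-rate
\begin{align*}
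R_{TT}=\max_{\substack{i_1\ne i_2\\ j_1\ne j_2}}
\left[C\!\left(\frac{P_{j_1i_1}}{1+P_{j_1i_2}}\right)
+C\!\left(\frac{P_{j_2i_2}}{1+P_{j_2i_1}}\right)\right].
\end{align*}
\end{Prop}

\section{Constant-gap optimality of TDMA-TIN}

The GDoF statement below is \cite[Theorem~1]{GCS}. We prove it together with
an explicit gap.

\begin{Theorem}\label{thm}
Let all $\alpha_{ji}\ge0$. Suppose that, for some ordering $(i_1,i_2,i_3)$ of
the transmitters and $(j_1,j_2)$ of the receivers,
\begin{align}
\alpha_{j_1i_1}-\alpha_{j_2i_1}&\ge\psi,\label{cond1}\\
\alpha_{j_2i_2}-\alpha_{j_1i_2}&\ge\max\{\alpha_{j_2i_1},\alpha_{j_2i_3}\},
\label{cond2}
\end{align}
where
$\psi=\max\{\alpha_{j_1i_3}-(\alpha_{j_2i_3}-\alpha_{j_2i_1})^+,\,
\alpha_{j_1i_2}\}$. Put
\begin{align*}
D=\alpha_{j_1i_1}-\alpha_{j_2i_1}+\alpha_{j_2i_2}-\alpha_{j_1i_2}.
\end{align*}
Then, for every $\rho>1$,
\begin{align}\label{sandwich}
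D\log\rho-2\le R_{TT}\le C_\Sigma\le D\log\rho+\log20 .
\end{align}
In particular, $d_\Sigma(\boldsymbol{\alpha})=D$, TDMA-TIN achieves this GDoF,
and $C_\Sigma-R_{TT}\le\log80<7$ bits.
\end{Theorem}

Deleting the term $(\alpha_{j_2i_3}-\alpha_{j_2i_1})^+$ from $\psi$ gives the
smaller regime of \cite{GSJ}. This term is the reason why the converse needs a
further idea.

By relabeling, we assume from now on that $(i_1,i_2,i_3)=(1,2,3)$ and
$(j_1,j_2)=(1,2)$. Since $1+P_{ji}\le2P_{ji}$, Proposition~\ref{prop} yields
\begin{align*}
R_{TT}\ge\log\frac{P_{11}}{2P_{12}}+\log\frac{P_{22}}{2P_{21}}
=D\log\rho-2 .
\end{align*}
Only the last inequality in \eqref{sandwich} is left, and it is the subject of
the next section.

\section{Converse for Theorem \ref{thm}}

We begin with a bound that does not require \eqref{cond1} or \eqref{cond2}.

\begin{Lemma}\label{lem:ub}
The sum-capacity satisfies $C_\Sigma\le C(K_1)+C(K_2)$, where
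\begin{align*}
K_1&=\frac{P_{11}}{1+P_{21}}+P_{12}
+P_{13}\,\frac{1+P_{21}}{1+P_{21}+P_{23}},\\
K_2&=P_{21}+\frac{P_{22}}{1+P_{12}}+P_{23}.
\end{align*}
\end{Lemma}

\begin{proof}
Let $V_1=(W_{21},W_{23})$ and $V_2=W_{12}$, and let
$\tilde W_j=(W_{j1},W_{j2},W_{j3})$. Since $V_j$ is independent of
$\tilde W_j$, Fano's inequality gives, for any achievable rate tuple,
\begin{align*}
n(R_\Sigma-\epsilon_n)\le\sum_{j=1}^2
\big[h(Y_j|V_j)-h(Y_j|\tilde W_j,V_j)\big]
\end{align*}
with $\epsilon_n\to0$. Now $(\tilde W_1,V_1)$ determines $X_1$ and $X_3$,
while $(\tilde W_2,V_2)$ determines $X_2$. Subtracting the known signals and
dropping the independent messages, we get
\begin{align*}
h(Y_1|\tilde W_1,V_1)&=h(g_{12}X_2+Z_1|V_2),\\
h(Y_2|\tilde W_2,V_2)&=h(g_{21}X_1+g_{23}X_3+Z_2|V_1).
\end{align*}
Grouping the terms by their conditioning,
\begin{align}
n(R_\Sigma-\epsilon_n)
&\le\big[h(Y_1|V_1)-h(g_{21}X_1+g_{23}X_3+Z_2|V_1)\big]\notag\\
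&\quad+\big[h(Y_2|V_2)-h(g_{12}X_2+Z_1|V_2)\big].\label{brackets}
\end{align}
Given either $V_1$ or $V_2$, the three codewords are independent, because they
depend on disjoint sets of messages. Also, $Z_1$ and $Z_2$ have the same law.
Hence Lemma~\ref{lem:ent} in the Appendix applies to both brackets, with
\begin{align*}
V&=V_1, & a&=(g_{11},g_{12},g_{13}), & b&=(g_{21},0,g_{23}),\\
V&=V_2, & a&=(g_{21},g_{22},g_{23}), & b&=(0,g_{12},0),
\end{align*}
respectively. It bounds them by $nC(K_1)$ and $nC(K_2)$. Divide
\eqref{brackets} by $n$ and let $n\to\infty$.
\end{proof}

To express this bound through the exponents, note that
\begin{align*}
\frac{1+P_{21}}{1+P_{21}+P_{23}}\le\frac{2P_{21}}{\max\{P_{21},P_{23}\}}
=2\rho^{-(\alpha_{23}-\alpha_{21})^+}.
\end{align*}
Bounding each term by the largest power of $\rho$ that occurs, we obtain
$1+K_1\le5\rho^{\delta_1}$ and $1+K_2\le4\rho^{\delta_2}$, where
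\begin{align*}
\delta_1&=\max\{\alpha_{11}-\alpha_{21},\ \alpha_{12},\
\alpha_{13}-(\alpha_{23}-\alpha_{21})^+\},\\
\delta_2&=\max\{\alpha_{22}-\alpha_{12},\ \alpha_{21},\ \alpha_{23}\}
\end{align*}
are both nonnegative. Therefore
\begin{align}\label{general}
C_\Sigma\le(\delta_1+\delta_2)\log\rho+\log20 .
\end{align}
Conditions \eqref{cond1} and \eqref{cond2} say precisely that each maximum is
attained by its first entry. Then $\delta_1+\delta_2=D$, and
Theorem~\ref{thm} follows. Without these conditions, \eqref{general} still
holds and recovers the general GDoF upper bound of \cite{GCS}.

\appendix

Here we prove the entropy inequality used for Lemma~\ref{lem:ub}, where
$m=3$. Let $V$ take finitely many values, and let
$X_1,\dots,X_m\in\mathbb{C}^n$ be conditionally independent given $V$, with
$\E\|X_i\|^2\le n$. Let $Z\sim\mathcal{CN}(0,I_n)$ be independent of
$(V,X_1,\dots,X_m)$. For arbitrary $a,b\in\mathbb{C}^m$, define
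\begin{align*}
Y=Z+\sum_{k=1}^m a_kX_k,
\end{align*}
and, for $0\le i\le m$,
\begin{align*}
T_i=Z+\sum_{k=1}^i b_kX_k,\qquad p_i=1+\sum_{k=1}^i|b_k|^2 .
\end{align*}

\begin{Lemma}\label{lem:ent}
In this setting,
\begin{align*}
h(Y|V)-h(T_m|V)\le nC\Big(\sum_{i=1}^m|a_i|^2\,\frac{p_{i-1}}{p_i}\Big).
\end{align*}
\end{Lemma}

\begin{Rem}
If only one $b_i$ is nonzero, as at Rx2, this is the usual estimate behind the
bound of \cite{ETW}. At Rx1, the proof reveals $g_{21}X_1$ in Gaussian noise,
and reveals $g_{23}X_3$ buried in an independent copy of $g_{21}X_1+Z$. The
second signal shows $X_3$ down to the level of $X_1$ at Rx2, which accounts
for the term $(\alpha_{23}-\alpha_{21})^+$. Its entropy is exactly that of the
interference term in the first bracket of \eqref{brackets}.
\end{Rem}

\begin{proof}[Proof of Lemma~\ref{lem:ent}]
Write $X=(X_1,\dots,X_m)$. Given $V$, draw $T_0',\dots,T_{m-1}'$ independently
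of one another and of $(X,Z)$, each $T_i'$ having the conditional law of
$T_i$. Set
\begin{align*}
S_i=b_iX_i+T_{i-1}',\qquad U=Y-\sum_{i=1}^m c_iS_i,
\end{align*}
where $c_i=a_ib_i^*/p_i$ is the linear MMSE coefficient, and write
$S=(S_1,\dots,S_m)$. Given $V$, the input $X_i$ is independent of both
$T_{i-1}$ and $T_{i-1}'$, so $S_i$ has the same conditional law as $T_i$.
Hence
\begin{align*}
h(Y|V)+\sum_{i=1}^m h(T_{i-1}|V)
&\overset{(a)}{=}h(Y|V)+h(S|X,Y,V)\\
&\overset{(b)}{\le}h(Y,S|V)\\
&\overset{(c)}{=}h(U,S|V)\\
&\overset{(d)}{\le}h(U|V)+\sum_{i=1}^m h(T_i|V).
\end{align*}
In $(a)$, knowing $X$ reduces $S$ to the independent copies. Step $(b)$ drops
$X$ from the conditioning and uses the chain rule. Step $(c)$ subtracts a
function of $S$ from $Y$, and $(d)$ is subadditivity. All these entropies are
finite, thanks to the finite second moments and the independent Gaussian noise
in $Y$ and in each copy. The two sums telescope, and $T_0=Z$, so
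\begin{align}\label{telescoped}
h(Y|V)-h(T_m|V)\le h(U|V)-h(Z).
\end{align}

For a random vector $A$, let $\sigma^2(A)=\frac1n\E\|A-\E[A|V]\|^2$. This
quantity is additive over summands that are conditionally independent given
$V$. In particular, $\sigma^2(X_i)\le1$ implies
$\sigma^2(T_i')=\sigma^2(T_i)\le p_i$. Since $a_i-c_ib_i=a_ip_{i-1}/p_i$, we
have
\begin{align*}
U=Z+\sum_{i=1}^m\frac{a_i}{p_i}\big(p_{i-1}X_i-b_i^*T_{i-1}'\big),
\end{align*}
and $Z$, the $X_i$, and the $T_{i-1}'$ are conditionally independent. Thus
\begin{align*}
\sigma^2(U)&\le1+\sum_{i=1}^m\frac{|a_i|^2}{p_i^2}
\big(p_{i-1}^2+|b_i|^2p_{i-1}\big)\\
&=1+\sum_{i=1}^m|a_i|^2\,\frac{p_{i-1}}{p_i}.
\end{align*}
Finally, the Gaussian maximum entropy bound gives
\begin{align*}
h(U|V)\le h(U-\E[U|V])\le n\log\big(\pi e\,\sigma^2(U)\big).
\end{align*}
As $h(Z)=n\log(\pi e)$, the lemma follows from \eqref{telescoped}.
\end{proof}

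\end{document}
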